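# Exact neural tensor contractions: neural quantum states whose size does not depend on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharir, Shashua and Carleo showed that the logarithm of an arithmetic circuit with $m$ edges, such as a tensor-network contraction, can be approximated within $\epsilon$ by a softplus network with $O(m)+\tilde O(\epsilon^{-1/2})$ edges. We remove the accuracy from this bound. One architecture with $O(m+DB)$ edges reaches every $\epsilon>0$, where $D$ is the degree of the circuit and $B$ is a number of bits sufficient to tell its amplitudes from zero. With $\tilde O(mB)$ edges, the log-modulus is computed with no error at all, and so is the sign of a real amplitude. For random real matrix product states of large bond dimension, the first bound is optimal up to a constant. For complex amplitudes it gives the phase modulo $2\pi$. We prove that this is unavoidable: converging to a fixed branch of the phase can require $2^N$ parameters for $N$ qubits at bond dimension two. Finally, at fixed accuracy we replace the leading term $m$ by $B$ times the number of circuit nodes.

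***Introduction –*** The wave function of a many-body system has exponentially many amplitudes, and every variational method starts from a compact formula for them. Tensor network states, notably matrix product states (MPS) [1], obtain an amplitude by contracting small tensors. Neural quantum states (NQS) [2] obtain its logarithm as the output of a neural network. It is natural to ask whether the second family contains the first.

Exact inclusions are known for models that have multiplication built in. These include Boltzmann machines with summed hidden units [3,4], transfer-matrix networks [5], and recurrent networks with a linear memory update and a quadratic output [6]. Exact networks are also known for particular states [7]. For ordinary feed-forward networks with real parameters, the general result is due to Sharir, Shashua and Carleo [8]. Their simulation is exact when all tensor entries are non-negative. Once there are signs, it ends by approximating the logarithm of a difference, and its size diverges as the error tends to zero.

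In this work we show that this last approximation can be avoided. We rewrite the squared modulus of an amplitude as a sum of positive terms whose logarithms a network can compute exactly. This turns the approximate inclusion into an exact one for real states. We also show that the complex phase is a true obstruction.

***Preliminaries –*** Let $s=(s_1,\dots,s_N)\in\{1,\dots,d\}^N$. An *arithmetic circuit* computes a function $f(s)$ from the indicators $\mathbf 1[s_i=k]$ and the constant $1$, using product nodes and sum nodes with complex weights. It has $n$ nodes, all feeding the output, $m\ge2$ edges, and depth $l$. We assume that the weights have modulus at most $W$, with $W\ge1$, and that $|f(s)|\ge f_{\min}$ for all $s$, with $0<f_{\min}\le1$.

The *degree* of a leaf is $1$. Degrees add at a product node, and the degree of a sum node is one more than the largest degree of a child. Let $D$ be the degree of the output. Always $D\le\min(2^m,m^l)$, and a pairwise contraction of $T$ tensors has $D\le3T$. We put
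$$B=\left\lceil D\log_2(2mW)+\log_2(1/f_{\min})\right\rceil .$$

A *softplus network* is a directed acyclic graph that reads the same indicators. Each hidden node applies $\sigma(x)=\ln(1+e^x)$ to a real affine function of its predecessors, and the two outputs $g_1,g_2$ are affine. Since $x=\sigma(x)-\sigma(-x)$, affine hidden nodes may be used at a constant-factor cost.

The network represents the state $e^{g_1+ig_2}$. We call it *$\epsilon$-accurate* if, for every $s$, the number $g_1(s)+ig_2(s)$ is within $\epsilon$ of some value of $\log f(s)$. Every amplitude then has relative error at most $e^\epsilon-1$.

Theorem 1 of [8] assumes that both $|\mathrm{Re}f|$ and $|\mathrm{Im}f|$ are at least $f_{\min}$. It approximates the principal logarithm with $O(m+c_0)$ edges and depth $O(l\log m+c_0)$, where
$$c_0=\ln^2\!\Big(\frac m\epsilon\ln\frac W{f_{\min}}\Big)+\epsilon^{-1/2}\ln\frac1\epsilon .$$

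***Main Results –*** Our first result caps the additive term at a value that does not involve $\epsilon$.

**Theorem 1.** *For every $0<\epsilon<1/2$ there is an $\epsilon$-accurate softplus network with $O(m+c)$ nodes and edges and depth $O(l\log m+c)$, where*
$$c=\min\{\,DB,\ \log(B/\epsilon)\,\}.$$
*With $c=DB$, the same graph serves every $\epsilon$. The logarithm approximated is the principal one if $f$ is real, or if $c=\log(B/\epsilon)$ is used.*

The new content is the bound $DB$. The other bound is routine, and is included so that the theorem contains that of [8]. Indeed, $\log B=O(\min(m,l\log m)+\log\log(4W/f_{\min}))$.

At a somewhat larger size, the error disappears.

**Theorem 2.** *Suppose that the product nodes are binary. There is a softplus network with $O(mB\log^2B)$ edges, depth $O(l\log(mB))$ and edge weights of magnitude $O(B)$ such that*
$$g_1(s)=\ln|f(s)|\quad\text{for every }s.$$
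*If $f$ is real, then also $g_2=\arg f\in\{0,\pi\}$, so that $e^{g_1+ig_2}=f$ exactly.*

Larger products can be split into binary ones at the cost of a factor $\log m$ in depth. The weights of the circuit are arbitrary complex numbers and need not have finitely many digits.

Both theorems are proved in App. B, in two steps. First, a circuit can be rescaled so that the quantities $1\pm x$, for all its intermediate values $x$, obey recurrences without subtraction. A softplus network computes their logarithms exactly. Second, we apply this to the *rounding error* of a finite-precision copy of the circuit. A rescaled version $F$ of $|f|^2$ then takes the form
$$F=\sum_{j=1}^q\Big(\beta_j2^{-j}+\frac\eta q\Big)+\eta\,(1+\Delta). \tag{1}$$
Here the bits $\beta_j$ come from the finite-precision copy, $\eta>0$ is a constant, and $\eta\Delta$ is the rounding error. Every term is positive and has a computable logarithm.

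The restriction on the phase cannot be lifted from either theorem. For $s\in\{0,1\}^N$ and $1<t<2$, consider
$$f_t(s)=1+i\Big(t+\sum_{j=1}^N2^{j-1}s_j\Big).$$
This is an MPS of bond dimension two. It has a circuit with $m+DB=O(N)$, and it satisfies the hypothesis of [8].

**Theorem 3.** *For all but countably many $t$, the following holds. Fix any value of $\arg f_t(s)$ for each $s$. The resulting function is not a limit of outputs of softplus networks with fewer than $2^N$ weights and biases.*

We next apply the upper bounds to tensor networks. Vanishing amplitudes are allowed in the first statement below, with $f_{\min}$ bounding the non-zero ones.

**Corollary 1.** *A state whose amplitudes are obtained by contracting $T$ tensors pairwise in $k$ operations is a limit of softplus NQS on one graph with $O(k+TB)$ edges. If its amplitudes are real and non-zero, it equals a softplus NQS with $O(kB\log^2B)$ edges.*

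**Corollary 2.** *Consider an open-boundary MPS with bond dimension $\chi$ and non-zero amplitudes, so that $B=O(N\log(Nd\chi W)+\log(1/f_{\min}))$.*

1. *Sequential: one graph with $O(Nd\chi^2+NB)$ edges reaches every accuracy. For a real MPS, this size suffices for an exact representation if ReLU nodes are allowed alongside softplus nodes.*
2. *Parallel: a real MPS equals a softplus NQS of depth $O(\log N\log(Nd\chi B))$ with $O(N(d+\chi)\chi^2B\log^2B)$ edges.*
3. *Optimality: let $N\ge8$, $d\chi^2\ge N\log N$ and $\chi\le d^{N/4}$, and draw the tensor entries independently and uniformly from $[-1,1]$. With probability at least $1-2^{-N}$, the least number of edges for either task in item 1 is $\Theta(Nd\chi^2)$.*

The lower bound in item 3 concerns the limit $\epsilon\to0$. At a fixed accuracy the leading term $m$ can itself be reduced, at the expense of depth.

**Theorem 4.** *If the product nodes are binary, then for every $0<\epsilon<1/2$ there is an $\epsilon$-accurate softplus network with $O(n(B+\log(1/\epsilon)))$ edges. Under the hypothesis of [8], it approximates the principal logarithm.*

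For an MPS we have $n=O(Nd\chi)$, so the dependence on the bond dimension drops from $\chi^2$ to $\chi\log\chi$.

***Discussion –*** Real tensor network states with polynomial contraction cost and polynomial $B$ form a subset of the polynomial-size softplus NQS, with no approximation. This relies on the configurations being discrete. On an interval, no softplus network equals $\ln x$, because every such network is analytic on the whole real line.

The results have limitations. The accuracy-independent bounds are polynomial in $D$ and $\log(1/f_{\min})$, whereas the accuracy-dependent bound of Theorem 1 is logarithmic in them. We do not know whether an exact representation of size polynomial in $m$ alone exists.

As in [8], size counts edges and not digits. The weights in Theorem 1 diverge as $\epsilon\to0$, and its accuracy-independent complex phase is stored in one very large weight. Theorem 4 packs many parameters into each weight. These are therefore statements about expressive power and not about floating-point cost. Theorem 2 uses none of these devices.

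## Appendix A: Related Works on Simulating Circuits with Neural Networks

Kratsios *et al.* [9] compile general real circuits into neural networks gate by gate. Iterations based on the arithmetic-geometric mean [10] give rational networks of size $\mathrm{poly}(\log\log(1/\epsilon))$ for elementary functions [11]. Doubly exponential convergence is also known for polynomials, with bounded weights and a tailored activation [12]. Such methods can lower the accuracy-dependent term of Theorem 1, but the number of iterations still diverges as $\epsilon\to0$. Smooth activations approximate a *product* at fixed size [13], so the difficulty lies in the logarithm.

Subtraction cannot in general be removed from a circuit at polynomial cost, even when divisions are allowed [14]. Equation (1) does not contradict this, because it uses auxiliary bits that depend on the configuration.

Several of our ingredients are borrowed. Adding positive numbers in log-space with softplus is the first step of [8]. Representing a signed number by $(1\pm x)/2$ is the bipolar code of stochastic computing [15]. Bit extraction is due to [16], and its use to save parameters appears in [17]. Irrational winding is used for fixed-size approximation in [18]. The proof of Theorem 3 follows Bianconi's strategy [19] of combining the theorems of Wilkie and Ax, by which he showed that the sine is not definable from the real exponential.

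## Appendix B: Proof of Theorems 1 and 2

### B.1 Proof Sketch

We first treat *normalized* circuits, for which $\ln(1\pm x)$ is exactly computable at every node. We then show that the rounding error of a general circuit is given by a normalized circuit, which yields Eq. (1). It remains to supply the bits that this equation needs. Boolean gates do so exactly, which proves Theorem 2. Analog arithmetic does so more cheaply in a limit, which proves Theorem 1.

### B.2 Normalized Case

Call a real circuit *normalized* if:

- each leaf is $b/2$ for a bit $b$, possibly constant;
- each product is binary;
- the weights of each sum node satisfy $\sum_i|w_i|\le1$.

All values of such a circuit lie in $[-\frac12,\frac12]$.

For $a,a'>0$ we have $\ln(a+a')=\ln a+\sigma(\ln a'-\ln a)$. Hence the logarithm of a sum of $k$ positive terms is obtained exactly from their logarithms, with $O(k)$ edges and depth $O(\log 2k)$.

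**Claim 1.** *Given the leaf bits of a normalized circuit, a softplus network computes $\ln(1+x)$ and $\ln(1-x)$ exactly for every node value $x$. A node of fan-in $k$ costs $O(k)$ edges of bounded weight and depth $O(\log2k)$.*

*Proof.* At a leaf, $\ln(1\pm b/2)=b\ln(1\pm\frac12)$. At the other nodes,
$$1\pm xx'=\tfrac12(1+x)(1\pm x')+\tfrac12(1-x)(1\mp x'),$$
$$1\pm\sum_iw_ix_i=\Big(1-\sum_i|w_i|\Big)+\sum_i|w_i|\,\big(1\pm\mathrm{sgn}(w_i)x_i\big).$$
Omit the terms with coefficient zero. Each remaining term is positive, and its logarithm is a constant plus at most two logarithms already computed. ∎

### B.3 General Case

**Rescaling.** Split the products of the given circuit into balanced binary trees. For a node $v$ of degree $D_v$, put $M_v=2A^{2(D_v-1)}$, where $A=2mW$. Replace $v$ by the real and imaginary parts of its value, each divided by $M_v$.

Leaves become halves of bits. At a sum node, the new weights have total modulus at most $2mW/A^2\le1$. Each part of a product is a combination of two real products, with total weight $4/A^2\le1$.

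Let $M$ be the scale of the output. Squaring and averaging the two output parts gives a normalized circuit for
$$F=\frac{|f|^2}{2M^2}\ \ge\ F_{\min}:=\frac{f_{\min}^2}{2M^2}=2^{-O(B)}.$$
It has $m'=O(m)$ edges and degree $D'\le4D$. Along any path, the quantities $\log(2\cdot\text{fan-in})$ add up to $O(l\log m)$. From now on, $x_v$ and $D'_v$ denote the values and degrees in this circuit.

**The finite-precision copy.** Put $K_v=(m'+3)(2D'_v-1)$, and let $K$ be its value at the output, where it is largest. Choose an integer $p=O(B)$ such that
$$2^p\ge K^2,\qquad \eta:=2^{-p}K\le F_{\min}/3. \tag{2}$$
Truncate each weight $w$ toward zero to a multiple $\hat w$ of $2^{-p}$. Set $y_v=x_v$ at the leaves. At any other node, let $a_v$ be the result of its operation on the values $y_u$ of its children, using the weights $\hat w$. We use two modes.

- *Unrounded:* $y_v=a_v$ and $r_v=0$. By induction, $y_v$ is a multiple of $2^{-pD'_v}$.
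- *Rounded:* $y_v=2^{-p}\lfloor2^pa_v\rfloor=a_v-2^{-p}r_v$. Here $a_v$ is a multiple of $2^{-2p}$, so $r_v\in[0,1)$ has $p$ binary digits.

Let $\eta_v=2^{-p}K_v$ and $\Delta_v=(x_v-y_v)/\eta_v$.

**Claim 2.** *All the $\Delta_v$ are values of one normalized circuit. In the unrounded mode it has $O(m)$ edges and reads only the indicators. In the rounded mode it has $O(mp)$ edges and also reads the digits of the $r_v$.*

*Proof.* Include the circuit for the $x_v$. If $r_v$ has digits $b_j$, then $r_v/2=\sum_j2^{-j}(b_j/2)$ is a normalized sum. At a leaf, $\Delta_v=0$.

For a product with children $u,u'$, substituting $y_u=x_u-\eta_u\Delta_u$ and likewise for $u'$ gives
$$\eta_v\Delta_v=\eta_u\,\Delta_ux_{u'}+\eta_{u'}\,x_u\Delta_{u'}-\eta_u\eta_{u'}\,\Delta_u\Delta_{u'}+2^{1-p}\,\frac{r_v}2 .$$
By (2), $\eta_u\eta_{u'}\le2^{-p}$. The coefficients on the right therefore have total modulus at most $2^{-p}(K_u+K_{u'}+3)\le\eta_v$.

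For a sum node,
$$\eta_v\Delta_v=\sum_u\hat w_u\eta_u\,\Delta_u+\sum_u(w_u-\hat w_u)\,x_u+2^{1-p}\,\frac{r_v}2 .$$
The total modulus is at most $2^{-p}(\max_uK_u+m'+2)\le\eta_v$. In both cases, division by $\eta_v$ gives a normalized sum. ∎

In particular, $|x_v-y_v|\le\eta/2$ and $|y_v|\le1$.

**The positive decomposition.** Let $y$ and $\Delta$ be the values at the output, so that $F=y+\eta\Delta$. By (2), the number $z=y-2\eta$ lies in $[0,1)$. It has a finite expansion $z=\sum_{j=1}^q\beta_j2^{-j}$, with $q=p$ in the rounded mode and $q=pD'$ in the unrounded mode. Thus
$$F=z+\eta+\eta(1+\Delta),$$
which is Eq. (1).

The logarithm of the $j$th term of (1) is affine in the bit $\beta_j$:
$$\ln\Big(\beta_j2^{-j}+\frac\eta q\Big)=\ln\frac\eta q+\beta_j\ln\Big(1+\frac{q2^{-j}}\eta\Big).$$
Its slope is $O(B)$. The logarithm of the last term is supplied by Claims 1 and 2. Adding in log-space gives $\ln F$, and then $\ln|f|=\frac12\ln F+\frac12\ln(2M^2)$. We have proved the following.

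**Claim 3.** *Given the indicators, the bits $\beta_j$, and in the rounded mode the digits of the $r_v$, a softplus network computes $\ln|f|$ exactly. Its depth is $O(l\log m+\log q)$ and its edge weights are $O(B)$. It has $O(m+DB)$ edges in the unrounded mode and $O(mB)$ edges in the rounded mode.*

If $f$ is real, the node with $x_v=f/M$ satisfies $|x_v|\ge F>\eta$. So $f$ has the same sign as the corresponding $y_v$.

### B.4 Computing the Bits Exactly

Use the rounded mode. All the required bits, including the sign, come from integer arithmetic on $O(p)$-bit numbers.

With bounded fan-in Boolean gates, one multiplication takes size $O(p\log^2p)$ and depth $O(\log p)$. A sum of $k\le m'$ numbers takes size $O(kp)$ and depth $O(\log(kp))$ [20]. The whole Boolean circuit thus has size $O(mB\log^2B)$. Its depth is $O(l\log(mB))$ when the original products are binary.

Softplus networks evaluate Boolean gates exactly. Negation is affine, and for bits $b,b'$,
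$$bb'=\frac{\sigma(b+b')-\sigma(0)-(\sigma(1)-\sigma(0))(b+b')}{\sigma(2)-2\sigma(1)+\sigma(0)} .$$
The denominator is positive by strict convexity. Claim 3 now gives $g_1$. For real $f$, let $g_2$ be $\pi$ times the sign bit. This proves Theorem 2. ∎

### B.5 Computing the Bits with Additive Overhead

**Claim 4.** *Consider a computation on a finite input set that uses affine maps, softplus, binary products and comparisons $\mathbf 1[x\ge0]$. Its output is a limit of softplus networks on one graph, whose size and depth are larger by at most a constant factor.*

*Proof.* As $h\to0^+$,
$$4h^{-2}\big(\sigma(hx)+\sigma(-hx)-2\ln2\big)\to x^2$$
uniformly on bounded sets. Products follow from $4xx'=(x+x')^2-(x-x')^2$.

For a comparison, choose $\delta>0$ smaller than the modulus of every negative value that its argument takes. Then
$$\sigma\big(1+(x+\delta)/h\big)-\sigma\big((x+\delta)/h\big)$$
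converges to the correct bit, uniformly near each of the finitely many arguments. Convergence of the whole network follows by induction in topological order. ∎

**The modulus.** Use the unrounded mode. Compute $z$ directly, with $O(m)$ edges and depth $O(l\log m)$. Starting from $z_0=z$, extract its digits by
$$\beta_j=\mathbf 1[z_{j-1}\ge2^{-j}],\qquad z_j=z_{j-1}-\beta_j2^{-j}.$$
This costs $O(q)=O(DB)$ in size and depth. By Claims 3 and 4, one graph with $O(m+DB)$ edges and depth $O(l\log m+DB)$ approximates $\ln|f|$ arbitrarily well.

**The phase.** For real $f$, one more comparison gives the phase. For complex $f$, let $k(s)$ be the integer whose binary digits are the indicators that the circuit reads. It costs at most $m$ edges and determines $f(s)$.

For distinct integers $k$, the functions $\theta\mapsto\sigma(k+\theta)$ are linearly independent, because their derivatives have disjoint sets of complex poles. Each non-trivial rational relation among their values therefore holds for only countably many $\theta$. Fix $\theta$ for which none holds.

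By Kronecker's theorem, a line whose direction has rationally independent coordinates is dense in the torus. So for a suitable real $\lambda$, the output $g_2(s)=\lambda\,\sigma(k(s)+\theta)$ is within $\epsilon/2$ of $\arg f(s)$ modulo $2\pi$, for all $s$ at once. This proves Theorem 1 with $c=DB$.

### B.6 The Accuracy-Dependent Bound

We again use the operations of Claim 4. Compute $u=f/f_{\min}$ directly. Then $1\le|u|<2^{2^J}$ for some $J=O(\log B)$.

For $j=J-1,\dots,0$, test whether $|u|\ge2^{2^j}$, by comparing squares. If so, divide $u$ by $2^{2^j}$ and add $2^j\ln2$ to $g_1$. Each step has constant cost, and at the end $1\le|u|<2$.

Divide $(-\pi,\pi]$ into sixteen equal half-open intervals. A constant number of comparisons finds the one containing $\arg u$. Let $\theta$ be its midpoint and put $\omega=\frac32e^{i\theta}$. Then $|u/\omega-1|\le\frac13+\frac\pi{16}<\frac23$, and the principal logarithms satisfy $\log u=\log\omega+\log(u/\omega)$.

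Horner's rule on $O(\log(1/\epsilon))$ Taylor terms gives the last logarithm within $\epsilon/2$. Claim 4 completes the proof of Theorem 1. ∎

## Appendix C: Proof of Theorem 3

We use three published facts. Definability is always with real parameters.

- **(a)** Every set definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ has the form $\{g:\exists z\ H(g,z,e^g,e^z)=0\}$, where $H$ is a real polynomial and exponentials act coordinatewise [21].
- **(b)** The larger structure $\mathbb R_{\mathrm{an},\exp}$, which also defines $\arctan$, is o-minimal. Its definable subsets of $\mathbb R$ are finite unions of points and intervals. It has definable choice, and its functions of one variable are piecewise analytic. Definable images and closures do not increase dimension [22].
- **(c)** Let $\mathbb F\supset\mathbb C$ be a field, and let $c_j\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_jc_j\,du_j/u_j=dv$ in the space of differentials $\Omega_{\mathbb F/\mathbb C}$, then every $u_j$ lies in $\mathbb C$ [23].

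The next claim is the core of Ax's argument [23]. We recall its proof.

**Claim 5.** *Let $\mathbb F$ be the field of meromorphic functions near a real interval. Let $\xi_j$ be analytic there and linearly independent over $\mathbb Q$ modulo constants. Then the forms $d\xi_j-d(e^{\xi_j})/e^{\xi_j}$ in $\Omega_{\mathbb F/\mathbb C}$ are linearly independent over $\mathbb F$.*

*Proof.* The Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ annihilates each form. Take a shortest linear relation, with one coefficient equal to $1$. Applying the Lie derivative shows that all its coefficients are constant.

Write these coefficients as integer combinations of rationally independent constants. By (c), some non-trivial monomial in the $e^{\xi_j}$ is constant, contrary to the hypothesis. ∎

Put $L=2^N$ and $\gamma_k(t)=\arctan(t+k-1)$ for $1\le k\le L$. These are the principal phases of $f_t$. Fix a graph with fewer than $L$ parameters and a vector $\nu\in\mathbb Z^L$. Let $Y\subset\mathbb R^L$ be the closure of the set of its output vectors, translated by $-2\pi\nu$. Then $Y$ is definable in $\mathbb R_{\exp}$ and has dimension less than $L$.

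There are countably many graphs and vectors $\nu$, and only finitely many graphs of each size. It therefore suffices to show that $\gamma(t)\in Y$ for only finitely many $t$.

Suppose otherwise. By (a) and (b), on some interval there is an analytic $z(t)$ with $H(\gamma,z,e^\gamma,e^z)=0$, where $H$ defines $Y$. We will show that $Y$ has interior.

The $\gamma_k$ are linearly independent modulo constants, since their derivatives have distinct poles. Extend them to a rational basis, modulo constants, of the span of the coordinates of $(\gamma,z)$, and divide this basis by a common denominator $Q$. This gives real analytic functions $v_1,\dots,v_r$ with $\gamma_k=Qv_k$ for $k\le L$. Every coordinate of $(\gamma,z)$ is a constant plus an integer combination of the $v_j$.

Substituting these combinations into $H$ gives a polynomial $\tilde H(v,E)$ in the $v_j$ and $E_j^{\pm1}$. It vanishes on the curve $(v(t),e^{v(t)})$, and for every $v\in\mathbb R^r$,
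$$\tilde H(v,e^v)=0\ \Longrightarrow\ Q\,(v_1,\dots,v_L)\in Y. \tag{3}$$

Separating real and imaginary parts shows that $v_1,\dots,v_r,2i\gamma_1,\dots,2i\gamma_L$ are rationally independent modulo constants. Moreover, $e^{2i\gamma_k}$ is a rational function of $t$. Writing $E_j=e^{v_j}$, Claim 5 shows that the forms
$$\omega_j=dv_j-\frac{dE_j}{E_j}\quad(j\le r),\qquad d\gamma_k-\frac{dt}{1+(t+k-1)^2}\quad(k\le L)$$
are independent. They all vanish on the derivation $d/dt$, while $dt$ does not, so they remain independent when $dt$ is added. Consequently $\omega_1,\dots,\omega_r,dv_1,\dots,dv_L$ are independent.

Let $V\subset\mathbb R^{2r}$ be the Zariski closure of the curve $(v(t),e^{v(t)})$. It is irreducible, and its function field embeds in $\mathbb F$. The last $r+L$ forms are therefore generically independent on $V$. Since the curve is Zariski dense, it passes through a smooth point of $V$ at which they are independent. At that point, the map
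$$V\to\mathbb R^{r+L},\qquad (v,E)\mapsto(v_1-\ln E_1,\dots,v_r-\ln E_r,\ v_1,\dots,v_L)$$
is a submersion. Its image thus contains $\{0\}\times U$ for a non-empty open set $U\subset\mathbb R^L$.

As $\tilde H$ vanishes on $V$, (3) gives $QU\subset Y$. This contradicts $\dim Y<L$. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** The contraction is a circuit with $m=O(k)$, $D\le3T$ and binary products, so Theorems 1 and 2 apply.

Only zero amplitudes need comment. If $f(s)=0$, then $y\le\eta/2$ and so $z<0$. Otherwise $z\ge0$. In Sec. B.5 a negative $z$ produces $\beta_j=0$ for all $j$, and all logarithms remain finite. Subtracting a large multiple of $\mathbf 1[z<0]$ from $g_1$ makes these amplitudes arbitrarily small. ∎

**Corollary 2.** The sequential scheme computes $v_i=\sum_k\mathbf 1[s_i=k]\,A_{i,k}v_{i-1}$, with $v_0=1$ and $v_N=f$. It has $m=O(Nd\chi^2)$, $n=O(Nd\chi)$ and $D=O(N)$. Theorem 1 gives the first part of item 1.

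For the exact version, we replace the limits of Claim 4 by identities. On a finite set, a comparison is a difference of two ReLU nodes. For a bit $b$ and $|y|\le1$,
$$by=\mathrm{ReLU}(y+2b-1)-b.$$
Every product in the finite-precision copy has a leaf as one factor, apart from the two final squares. For those, write $y^2=y(y+1)-y$ and expand $y+1$ into its $O(q)$ digits.

Multiplying the site matrices along a balanced tree gives $m=O(N(d+\chi)\chi^2)$, $l=O(\log N)$ and $D=O(N)$. Item 2 then follows from Theorem 2.

For the upper bound in item 3, fix $s$. Given $v_{i-1}$, the first coordinate of $v_i$ has density at most $1/(2\|v_{i-1}\|_\infty)$. The ratio $\|v_i\|_\infty/\|v_{i-1}\|_\infty$ is therefore at most $\tau$ with conditional probability at most $\tau$. Its inverse square root has conditional mean at most $2$, so $\mathbb E|f(s)|^{-1/2}\le2^N$.

By Markov's inequality and a union bound, $\min_s|f(s)|\ge(4d)^{-2N}$ with probability at least $1-2^{-N}$. On that event,
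$$NB=O(N^2\log(Nd\chi))=O(Nd\chi^2).$$

For the lower bound, put $\chi_i=\min(\chi,d^i,d^{N-i})$. The real MPS form a set of dimension [24]
$$\kappa=\sum_{i=1}^Nd\chi_{i-1}\chi_i-\sum_{i=1}^{N-1}\chi_i^2 .$$
We have $d\chi_{i-1}\ge\chi_i$ for all $i$, and $\chi_{i-1}=\chi_i=\chi$ for $\Omega(N)$ indices. Hence $\kappa=\Omega(Nd\chi^2)$.

The map from the tensor entries to $(\ln|f(s)|)_s$ has rank $\kappa$ almost everywhere. By fact (b), the limits of outputs of softplus and ReLU networks with fewer than $\kappa$ parameters form a definable set of dimension less than $\kappa$. Its preimage is definable and has empty interior, so it has measure zero. A network has at most a constant number of parameters per edge, which gives the bound. ∎

## Appendix E: Proof of Theorem 4

The normalized circuit has $O(n)$ nodes. Use the rounded mode, with $p=O(B+\log(1/\epsilon))$ large enough that (2) holds and $M\eta\le\epsilon f_{\min}/8$. The two nodes for the real and imaginary parts then give a number $\hat f$ with $|\hat f-f|\le\epsilon f_{\min}/8$.

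Applying Sec. B.6 to $\hat f$, with accuracy $\epsilon/2$ and lower bound $f_{\min}/2$, gives an $\epsilon$-accurate output. Under the hypothesis of [8], $\hat f$ and $f$ lie in the same open quadrant, so the branch is principal. It remains to compute all the $y_v$ with $O(np)$ edges, using the operations of Claim 4.

Process the nodes in topological order, and let $v_1,v_2,\dots$ be the sum nodes in that order. Put $\rho=2^{-2p-2}$. We keep one register $Z$, initially zero. Whenever a value $y_u$ becomes known, add
$$y_u\sum_j\rho^{\,j}\hat w_{u,v_j}$$
to $Z$, where absent edges have weight zero. This takes $O(1)$ edges.

The invariant is that $Z=\sum_j\rho^jP_j$, where $j$ runs over the sum nodes not yet processed and $P_j$ is the part of $a_{v_j}$ received so far. Always $|P_j|\le1$. When $v_j$ is reached we have $P_j=a_{v_j}$, so
$$|\rho^{-j}Z-a_{v_j}|\le\frac\rho{1-\rho}<2^{-2p-1}.$$
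Since $a_{v_j}$ is a multiple of $2^{-2p}$ in $[-1,1]$, a binary search with $O(p)$ comparisons recovers it. Subtracting $\rho^ja_{v_j}$ from $Z$ restores the invariant.

At a product node, $a_v$ costs one multiplication. In either case, $O(p)$ further comparisons round $a_v$ to $y_v$. The total is $O(np)$ edges, and Claim 4 converts the computation into a softplus network. ∎
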